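\documentclass[onecolumn,aps,nofootinbib,tightenlines,11pt]{revtex4}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{Quantum Coding over Lossy Channels of Zero Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A channel that loses its input with probability $\beta\geq\frac12$ has no quantum capacity. Tomamichel, Berta and Renes asked what the finite block length refinement of this statement is. We study the question for unassisted codes over $n$ uses of the erasure channel, the amplitude damping channel, and the bosonic pure-loss channel without energy constraint. For $\frac12<\beta<1$ and any fixed error between $\beta$ and $1$, the optimal number of transmitted qubits is of order $\log n$. Its dependence on the fidelity has integer plateaus. If $\beta\geq\frac{t+1}{t+2}$ and the fidelity lies strictly between $(1-\beta)^{t+1}$ and $(1-\beta)^t$, the optimum is $t\log n+O(1)$ for all three channels. If $\beta\geq0.97$, every positive integer $t$ occurs on some interval of fidelities. In the remaining cases we determine the coefficient of $\log n$ up to an additive constant that depends only on $\beta$.

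For $\frac12\leq\beta\leq\frac23$ and fidelities between $e^{-n/3}$ and a small constant, we also find the optimum up to universal factors. This describes the passage from $\sqrt n$ to $\log n$ at the point where the capacity vanishes. Finally, we show that any finite-dimensional channel of zero capacity, followed by erasure with a fixed positive probability, transmits only $O(\log n)$ qubits at fixed error.
\end{abstract}

\maketitle

\section{Introduction}

Loss is the dominant noise in optical quantum communication, and it has three standard models. The erasure channel replaces a qubit by a flag, the amplitude damping channel lets an excitation decay, and the pure-loss channel sends a bosonic mode through a beam splitter. Each is specified by a loss probability $\beta$. Once $\beta\geq\frac12$, the environment can reproduce everything that the receiver gets, and the quantum capacity is zero~\cite{bds,gf,wpg}.

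Tomamichel, Berta and Renes~\cite{tbr} proposed to describe a channel by the whole region of achievable rates, block lengths and errors, of which the capacity is only one limit. They located the boundary of this region to third order for the qubit dephasing channel, and exactly for the erasure channel with classical post-processing. Among their open problems is to find such refinements when the capacity is zero, and they single out the unassisted erasure channel with $\beta\geq\frac12$. Their general bounds do not reach this case. For $\beta>\frac12$ both leading terms of their inner bound vanish, while their outer bound allows the positive rate $1-\beta$.

Several parts of the picture are known. Morgan and Winter~\cite{mw} showed that fidelities above $\frac12$ permit only codes of bounded dimension over symmetric channels. Kondra \emph{et al.}~\cite{kondra} proved the strong converse for all finite-dimensional antidegradable channels. At fixed error their Proposition~2 limits the number of transmitted qubits to $O(\sqrt n\log n)$. Strong converses have since been obtained for all finite-dimensional channels~\cite{ct,bt} and for the pure-loss channel~\cite{wildeloss}. Wilde~\cite{wildeerasure} established a Gaussian second order term for the unassisted erasure channel, leaving the next order open. Castro-Landolt, Ahmed and Smith~\cite{cas} found the best fidelity over a zero-capacity erasure channel when the code dimension is fixed and $n\to\infty$. To our knowledge, these works do not say how fast the code dimension can grow at fixed error when $\beta>\frac12$.

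Here we show that it grows polynomially as soon as the tolerated error exceeds $\beta$. On whole intervals of errors we find the optimal dimension up to a constant factor, and it is an integer power of $n$. The end points of these intervals are governed by the extremal theory of intersecting set families. We obtain them exactly for the first plateaus, whose number increases with $\beta$. For later plateaus our inner and outer bounds differ by a constant factor in fidelity, and we do not close this gap.

\paragraph*{Outline:} Section~\ref{sec:results} states and explains the results. Section~\ref{sec:notation} fixes notation and collects elementary tools. Section~\ref{sec:general} contains the general outer and inner bounds, and Section~\ref{sec:examples} evaluates them for the three loss channels.

\section{Discussion of Results}\label{sec:results}

We use the coding model of~\cite{tbr}. A code of dimension $M$ for $n$ uses of a channel $\cN$ consists of an encoding channel $\cC$ and a decoding channel $\cD$. Its fidelity is
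\begin{align}
F=\bra{\phi}\,(\mathcal I\otimes\cD\circ\cN^{\otimes n}\circ\cC)(\proj{\phi})\,\ket{\phi}\,,
\end{align}
where $\ket\phi$ is maximally entangled of local dimension $M$. Let $M^*(n;\eps)$ be the largest dimension of a code with $F\geq1-\eps$. The boundary of the achievable region is then $\hat R(n;\eps)=\frac1n\log M^*(n;\eps)$.

By a \emph{loss channel} we mean any one of the following three channels:
\begin{itemize}
\item the qubit erasure channel $\cE_\beta:\rho\mapsto(1-\beta)\rho+\beta\proj{e}$;
\item the single-mode pure-loss channel $\cL_\beta$ of transmissivity $1-\beta$, with no constraint on the input energy;
\item the amplitude damping channel $\cA_\beta$, which is $\cL_\beta$ restricted to at most one photon.
\end{itemize}
Throughout we abbreviate
\begin{align}\label{eq:params}
p:=1-\beta\,,\qquad r:=\frac{1-\beta}{\beta}\,,\qquad \delta:=\ln\frac1r\,,\qquad L:=\ln\frac1{1-\eps}\,.
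\end{align}

\subsection{Integer Plateaus}

There is a simple reason to expect logarithmic growth. One photon spread over $n$ modes carries $\log n$ qubits, and it arrives intact with probability $p$. Using $t$ photons gives $t\log n-O(1)$ qubits with fidelity $p^t$. One may also send $t+2i$ photons and protect them against the loss of any $i$. This suggests the fidelity thresholds
\begin{align}\label{eq:alpha}
\alpha_t:=\sup_{i\geq0}\ \Pr\big[\Bin(t+2i,p)\geq t+i\big]\,.
\end{align}
By the complete intersection theorem of Ahlswede and Khachatrian~\cite{ak,filmus}, $\alpha_t$ is the largest $p$-biased measure of a family of sets any two of which share $t$ elements. (We do not use that theorem.) On the converse side we meet the thresholds
\begin{align}\label{eq:theta}
\theta_t:=\max\Big\{g(0)\ :\ g\in\mathcal G \text{ has a zero of order at least } t \text{ at } -r\Big\}\,,
\end{align}
where $\mathcal G$ is the set of power series $g(z)=\sum_{j\geq0}g_jz^j$ with $g_j\geq0$ and $\sum_jg_j\leq1$.

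\begin{result}\label{res:stairs}
Consider a loss channel with $\beta\in(\frac12,1)$, an integer $t\geq1$ and a fixed $\eps$. If $\theta_{t+1}<1-\eps<\alpha_t$, then
\begin{align}\label{eq:stairs}
\hat R(n;\eps)=\frac{t\log n}{n}+O\Big(\frac1n\Big)\,.
\end{align}
The interval $(\theta_{t+1},\alpha_t)$
\begin{enumerate}
\item[(a)] contains $(p^{t+1},p^t)$ if $\beta\geq\frac{t+1}{t+2}$;
\item[(b)] is nonempty for $t=1$ and every $\beta\in(\frac12,1)$;
\item[(c)] is nonempty for every $t$ if $\beta\geq0.97$.
\end{enumerate}
\end{result}

The remainder in~\eqref{eq:stairs} depends on $\beta$ and $\eps$. For $1-\eps>p$ the code dimension stays bounded, see~\eqref{eq:bounded} below. As an example, take $10\,$dB of loss, so that $\beta=0.9$. The optimal number of qubits is then as follows.
\begin{center}
\begin{tabular}{c|ccccc}
fidelity $1-\eps$\ \ &\ $(10^{-1},1)$\ &\ $(10^{-2},10^{-1})$\ &\ $(10^{-3},10^{-2})$\ &\ $\cdots$\ &\ $(10^{-9},10^{-8})$\\ \hline
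$\log M^*(n;\eps)$\ \ & $O(1)$ & $\log n+O(1)$ & $2\log n+O(1)$ & $\cdots$ & $8\log n+O(1)$
\end{tabular}
\end{center}
Within a plateau, lowering the fidelity gains only a bounded number of qubits. Passing to the next plateau gains $\log n$ of them. For the pure-loss channel in the range of part~(a), no amount of energy improves on $t$ photons by more than a bounded number of qubits.

\subsection{Arbitrary Errors}

Outside these intervals we still obtain the coefficient of $\log n$ up to an additive constant. We also obtain the exact leading term when the fidelity tends to zero subexponentially.

\begin{result}\label{res:coefficient}
Consider a loss channel with $\beta\in(\frac12,1)$.
\begin{enumerate}
\item[(a)] There is a constant $C_\beta$ such that, for every fixed $\eps\in(\beta,1)$, the sequence $\log M^*(n;\eps)/\log n$ is eventually bounded and each of its limit points $\tau$ satisfies
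\begin{align}
\tau\geq1\qquad\text{and}\qquad\Big|\tau-\frac{L-\frac12\ln L}{\delta}\Big|\leq C_\beta\,.
\end{align}
\item[(b)] If $\eps$ depends on $n$ in such a way that $L\to\infty$ and $L/n\to0$, then
\begin{align}
\ln M^*(n;\eps)=\big(1+o(1)\big)\,\frac L\delta\,\ln\frac nL\,.
\end{align}
\end{enumerate}
\end{result}

Thus $1/\delta$ takes over the role that the channel dispersion has at positive capacity. It is the channel parameter that fixes how much code size can be bought with a given sacrifice of fidelity.

\subsection{The Transition at Half Loss}

The coefficient $1/\delta$ diverges as $\beta$ decreases to $\frac12$. The next result holds uniformly near this point. Define
\begin{align}\label{eq:gamma}
\Gamma(n):=\begin{cases}\sqrt{nL}&\text{if } n\delta^2\leq L\,,\\[3pt]
\dfrac L\delta\Big(1+\ln\dfrac{n\delta^2}{L}\Big)&\text{if } n\delta^2>L\,.\end{cases}
\end{align}

\begin{result}\label{res:window}
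There are universal constants $c,L_0>0$ such that every loss channel with $\beta\in[\frac12,\frac23]$ satisfies
\begin{align}
c\,\Gamma(n)\leq\ln M^*(n;\eps)\leq12\,\Gamma(n)\qquad\text{whenever}\quad L_0\leq L\leq n/3\,.
\end{align}
\end{result}

At a fixed small fidelity, a channel with slightly more than half loss therefore transmits about $\sqrt n$ qubits until $n$ is of order $(\beta-\frac12)^{-2}$. From there on the growth is logarithmic.

\subsection{General Bounds}

All outer bounds above come from one statement, which holds at every block length and involves no dimension or energy parameter.

\begin{result}\label{res:meta}
Let $\beta\in[\frac12,1)$. For every code of dimension $M$ and fidelity $F>0$ over $\cL_\beta^{\otimes n}$ there is a $g\in\mathcal G$ with
\begin{align}\label{eq:meta}
g(0)\geq F\qquad\text{and}\qquad|g(-ru)|\leq\frac1M\Big(\frac2{1+u}\Big)^n\leq\frac{e^{n(1-u)}}{M}\quad\text{for all } u\in[0,1]\,.
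\end{align}
\end{result}

Maximizing $g(0)$ under these constraints is a linear program. The constraint at $u=1$ gives $g(0)-r(1-g(0))\leq1/M$, and hence the no-cloning bound
\begin{align}\label{eq:bounded}
F\leq1-\beta+\frac\beta M\,.
\end{align}
The other constraints make $g$ of size $1/M$ on an interval of length about $1/n$. If $M\gg n^{t-1}$, this forces a zero of order $t$ in the limit, which is the origin of the integers in Result~\ref{res:stairs}.

The proof compares the receiver's decoder with a copy of it run by the environment, as in~\cite{kondra}. Counting departures from the image of the Stinespring isometry is also central to~\cite{bt}; see~\cite{wildeloss} for the bosonic setting. The step that we add is to evaluate the generating function of this count at the interior point $-r$, and to control it nearby by displacement operators. The limiting problem~\eqref{eq:theta} is a form of the spectral bound for $t$-intersecting families of Wilson~\cite{wilson} and Friedgut~\cite{friedgut}. For small fidelities we use harmonic measure, which appears in converses for entanglement distillation in~\cite{lami,bp}.

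Logarithmic growth is not peculiar to our three examples, nor to antidegradable channels.

\begin{result}\label{res:general}
Let $\cN$ be a finite-dimensional channel of zero quantum capacity with output $B$ and environment $E$. Let $\cN_\eta$ be $\cN$ followed by erasure of the output with probability $\eta\in(0,\frac12]$. Then, for all $n\geq2$ and $\eps\in(0,1)$, the channel $\cN_\eta$ satisfies
\begin{align}\label{eq:general}
\ln M^*(n;\eps)\leq\frac{4(L+5)}{\eta}\ln n+4|B||E|\,.
\end{align}
Suppose in addition that there are orthonormal inputs $\ket0,\ket1$ such that $\cN(\proj0)$ is pure and $\cN(\ket1\!\bra0)\neq0$. Then $\log M^*(n;\eps)=\Theta(\log n)$ for every fixed $\eps$ sufficiently close to one.
\end{result}

\section{Notation, Tests, and Codes}\label{sec:notation}

We write $\log$ for the binary and $\ln$ for the natural logarithm, and we measure entropies in nats. The dimension of a system $A$ is $|A|$. The symbol $\|\cdot\|$ denotes the norm of a vector or the operator norm. Identity operators on unaffected systems are omitted. The reference system of a code is called $R$, so that $|R|=M$.

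\subsection{Decoders as Tests}

To a decoder $\cD$ we associate the operator $Q=(\mathcal I\otimes\cD^\dagger)(\proj\phi)$ on $RB^n$. Since $\cD^\dagger$ is completely positive and unital,
\begin{align}\label{eq:test}
0\leq Q\leq1\qquad\text{and}\qquad\tr_RQ=\frac{1}{M}\,1_{B^n}\,.
\end{align}
The fidelity is the expectation of $Q$ in the channel output. It is linear in the encoded state on $RA^n$, so some pure component of that state does at least as well. Our outer bounds hold for every pure state on $RA^n$, and we may therefore assume that the input is pure.

The following form of the no-cloning principle is essentially contained in~\cite{kondra,bt}. We include its short proof, which allows infinite-dimensional systems.

\begin{lemma}\label{lem:overlap}
Let $C$ be finite-dimensional. Let $S\geq0$ on $CX$ and $T\geq0$ on $CY$ be bounded operators with $\tr_CS\leq a\,1_X$ and $\tr_CT\leq b\,1_Y$. Then $\|\sqrt S\sqrt T\|\leq\sqrt{ab}$ on $CXY$.
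\end{lemma}

\begin{proof}
For an orthonormal basis $\{\ket j\}$ of $C$ put $S_j=\sqrt S(\ket j\otimes1_X)$ and $T_j=\sqrt T(\ket j\otimes1_Y)$. Then $\sum_jS_j^\dagger S_j\leq a$ and $\sum_jT_j^\dagger T_j\leq b$. Inserting $\sum_j\proj j$ gives
\begin{align}
\sqrt S\sqrt T=\sum_jS_j\otimes T_j^\dagger=\sum_j(1\otimes T_j^\dagger)(S_j\otimes1)\,.
\end{align}
This is the product of a row of norm at most $\sqrt b$ and a column of norm at most $\sqrt a$.
\end{proof}

\subsection{Comparison of the Loss Channels}

A qubit stored as one photon in two modes is either transmitted or replaced by the vacuum. Two uses of $\cA_\beta$ thus simulate one use of $\cE_\beta$, and one use of $\cL_\beta$ simulates one use of $\cA_\beta$. Consequently,
\begin{align}\label{eq:compare}
M^*_{\cE_\beta}(\lfloor n/2\rfloor;\eps)\leq M^*_{\cA_\beta}(n;\eps)\leq M^*_{\cL_\beta}(n;\eps)\,.
\end{align}
It suffices to prove outer bounds for $\cL_\beta$ and inner bounds for $\cE_\beta$, at the price of a constant factor in $n$.

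\section{Proofs: General Bounds}\label{sec:general}

\subsection{Outer Bounds for Loss Channels}

\begin{proof}[Proof of Result~\ref{res:meta}]
Write $B$ and $E$ for all $n$ modes of the receiver and of the environment, with annihilation operators $\hat b_i$ and $\hat e_i$. The Stinespring isometry maps the $i$-th input creation operator to $\sqrt p\,\hat b_i^\dagger+\sqrt\beta\,\hat e_i^\dagger$. The output vector $\ket\psi$ on $RBE$ is therefore annihilated by every
\begin{align}
\hat c_i:=\sqrt\beta\,\hat b_i-\sqrt p\,\hat e_i\,.
\end{align}
Let $\hat N=\sum_i\hat c_i^\dagger\hat c_i$ and $F=\bra\psi Q\ket\psi$, and define
\begin{align}
g(z):=\frac1F\,\bra\psi Q\,z^{\hat N}Q\ket\psi\,.
\end{align}
The coefficients of $g$ are nonnegative and sum to $\bra\psi Q^2\ket\psi/F\leq1$. Since $\ket\psi$ lies in the kernel of $\hat N$, we have $g(0)\geq\bra\psi Q\ket\psi^2/F=F$.

Next we identify the operator $(-r)^{\hat N}$. Let $W:E\to B'E'$ be the beam splitter isometry $\hat e_i^\dagger\mapsto\sqrt r\,\hat b_i'^\dagger+\sqrt{1-r}\,\hat e_i'^\dagger$, and let $X$ swap $B$ and $B'$. Second quantization respects products and adjoints. Hence $W^\dagger XW$ is the second quantization of the one-photon map that acts on each pair $(\hat b_i,\hat e_i)$ by
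\begin{align}
\begin{pmatrix}0&\sqrt r\\ \sqrt r&1-r\end{pmatrix}.
\end{align}
This matrix has the eigenvector $(\sqrt p,\sqrt\beta)$ with eigenvalue $1$ and the eigenvector $(\sqrt\beta,-\sqrt p)$ with eigenvalue $-r$. Thus
\begin{align}\label{eq:swap}
W^\dagger XW=(-r)^{\hat N}\,.
\end{align}

Let $U=U_B\otimes U_E$ be any product of unitaries. The operator $Q'=XU_BQU_B^\dagger X$ acts on $RB'$ and satisfies~\eqref{eq:test} there. Put $\ket{\psi'}=XWU\ket\psi$, so that $\bra{\psi'}Q'\ket{\psi'}=F$ and $XWUQ\ket\psi=Q'\ket{\psi'}$. By~\eqref{eq:swap} and Lemma~\ref{lem:overlap} with $C=R$,
\begin{align}\label{eq:local}
\big|\bra\psi Q\,(-r)^{\hat N}U\,Q\ket\psi\big|=\big|\bra\psi W^\dagger QQ'\ket{\psi'}\big|\leq\sqrt F\,\big\|\sqrt Q\sqrt{Q'}\big\|\,\sqrt F\leq\frac FM\,.
\end{align}
With $U=1$ this proves the claim for $u=1$.

For $0\leq u<1$, the characteristic function of a thermal state gives the standard expansion~\cite{cg}
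\begin{align}
u^{\hat c^\dagger\hat c}=\int_{\mathbb C}\frac{\mathrm d^2\zeta}{\pi(1-u)}\,\exp\Big(-\frac{1+u}{2(1-u)}|\zeta|^2\Big)\,e^{\zeta\hat c^\dagger-\bar\zeta\hat c}\,.
\end{align}
The weight is positive and has total mass $2/(1+u)$. A displacement of $\hat c_i$ is the product of a displacement of $\hat b_i$ and one of $\hat e_i$. Hence $u^{\hat N}$ is an integral of product unitaries with total weight $(2/(1+u))^n$. We apply~\eqref{eq:local} under this integral, and finally use $2/(1+u)\leq2-u\leq e^{1-u}$.
\end{proof}

We draw two consequences. The first is suited to fixed errors.

\begin{corollary}\label{cor:theta}
Let $\beta\in(\frac12,1)$ and $t\geq1$. Consider codes for $\cL_\beta^{\otimes n}$ along any sequence $n\to\infty$, with dimensions $M_n$ and fidelities $F_n$. If $M_n/n^{t-1}\to\infty$, then $\limsup F_n\leq\theta_t$.
\end{corollary}

\begin{proof}
Every sequence in $\mathcal G$ has a subsequence that converges coefficientwise to an element of $\mathcal G$. Such convergence is uniform on compact subsets of the open unit disk, together with all derivatives. In particular, the maximum in~\eqref{eq:theta} is attained.

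Let $f_n\in\mathcal G$ be given by Result~\ref{res:meta}. Pass to a subsequence along which $F_n$ tends to its upper limit and $f_n\to g$. Fix $0\leq s\leq t-1$. At the points $-r+kr/n$ with $k=0,\dots,s$ we have $|f_n|\leq e^s/M_n$. The mean value theorem for finite differences gives a point $z_n\in[-r,-r+sr/n]$ with
\begin{align}
\big|f_n^{(s)}(z_n)\big|\leq\Big(\frac{2en}{r}\Big)^s\frac1{M_n}\longrightarrow0\,.
\end{align}
Hence $g^{(s)}(-r)=0$ for all $s<t$, and $\limsup F_n\leq g(0)\leq\theta_t$.
\end{proof}

The second consequence is uniform in the error.

\begin{corollary}\label{cor:uniform}
Let $\beta\in[\frac12,1)$ and $\rho=e^{-\lambda}$ with $\lambda>0$. If $0<s\leq\min\{\rho,\frac12\}$ and $\rho+2\lambda s\leq r$, then $\cL_\beta$ satisfies
\begin{align}\label{eq:uniform}
\ln M^*(n;\eps)\leq\frac L\lambda\ln\frac2s+n\Delta\,,\qquad\text{where}\quad\Delta:=\frac{r-\rho+4\lambda s}{r}\,.
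\end{align}
\end{corollary}

\begin{proof}
Take a code with $F\geq e^{-L}$ and the function $g$ from Result~\ref{res:meta}. We may assume that $\xi:=e^{n\Delta}/M<1$. The map
\begin{align}
z(w)=\frac{w-\rho}{1-\rho w}=-\rho+\frac{(1-\rho^2)w}{1-\rho w}
\end{align}
preserves the unit disk. Since $1-\rho^2\leq2\lambda$, it sends $I=[-s,s]$ into $[-\rho-2\lambda s,-\rho+4\lambda s]$. By our assumptions on $s$ and $\rho$, the image of $I$ also lies in $[-r,0]$. Thus $f(w)=g(z(w))$ satisfies $|f|\leq1$ on the disk, $|f|\leq\xi$ on $I$, and $f(\rho)\geq e^{-L}$.

Consider
\begin{align}
h(w)=\ln\big|w+\sqrt{w^2-s^2}\big|-\ln\big|1+\sqrt{1-s^2w^2}\big|\,,
\end{align}
where the first root behaves like $w$ at infinity and the second is the principal one. This function is continuous on the closed disk and harmonic off $I$. It vanishes on the unit circle and is at least $\ln(s/2)$ on $I$. Moreover, $h(\rho)\leq\ln\rho$, because $s^2/\rho^2\geq s^2\rho^2$.

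The subharmonic function $\ln|f|-h\,\ln\xi/\ln(s/2)$ is nonpositive on the unit circle and on $I$. By the maximum principle it is nonpositive at $\rho$. Therefore $-L\leq\lambda\ln\xi/\ln(2/s)$, which rearranges to~\eqref{eq:uniform}.
\end{proof}

\subsection{Inner Bounds for Loss Channels}

We use random subspaces~\cite{hhwy} of the span of the binary strings of a fixed, small weight. Codes with one delocalized excitation are familiar as $W$-state codes~\cite{faist}. The large entropy carried by a rare excitation also underlies Siddhu's method of logarithmic singularities~\cite{siddhu}.

\begin{lemma}\label{lem:inner}
Let $N$ be an integer with $1\leq N\leq n/2$. For real numbers $t\in[0,N]$ and $\gamma\in(0,\frac12]$ put
\begin{align}
K:=\Big(\frac\gamma{1-\gamma}\Big)^N\Big(\frac{\gamma n}{2N}\Big)^t\,.
\end{align}
For every integer $1\leq M\leq K$ there is a code of dimension $M$ for $\cE_\beta^{\otimes n}$ with
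\begin{align}\label{eq:inner}
F\geq\frac{\Pr\big[2\Bin(N,p)-N\geq t\big]\ \Pr\big[\Bin(n-N,p)\geq\gamma(n-N)\big]}{1+M/K}\,.
\end{align}
\end{lemma}

\begin{proof}
Let $D=\binom nN$ be the dimension of the span of the strings of weight $N$. The receiver reads off the set $S$ of surviving positions and measures the weight $a$ of the surviving string. In the branch $(S,a)$ the input is projected onto $B\otimes E$. Here $B$ is spanned by the strings of weight $a$ on $S$, and $E$ by the strings of weight $b=N-a$ on the complement of $S$. For the maximally mixed input, this branch has probability
\begin{align}
w=p^{|S|}\beta^{n-|S|}\,\frac{|B||E|}{D}\,,
\end{align}
and its state on $BE$ is maximally mixed. Put $m=n-N$ and $k=|S|-a$. Under the distribution $w$, the variables $a\sim\Bin(N,p)$ and $k\sim\Bin(m,p)$ are independent.

Call a branch good if $a-b\geq t$ and $k\geq\gamma m$. In a good branch,
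\begin{align}\label{eq:ratio}
\frac{|B|}{|E|}=\frac{\binom{k+a}{a}}{\binom{m-k+b}{b}}=\prod_{i=1}^b\frac{k+i}{m-k+i}\ \prod_{i=b+1}^a\Big(1+\frac ki\Big)\geq\Big(\frac\gamma{1-\gamma}\Big)^N\Big(1+\frac kN\Big)^t\geq K\,.
\end{align}
The branch without erasures is good, so $M\leq K\leq D$. We can therefore encode isometrically into a Haar random subspace of dimension $M$. Its projector $P$ satisfies
\begin{align}
\frac{\Ex[P\otimes P]}{M^2}=\frac{c_1\,1+c_2\,\mathrm{SWAP}}{D^2}\,,\qquad c_1=\frac{D(MD-1)}{M(D^2-1)}\leq1\,,\quad c_2=\frac{D(D-M)}{M(D^2-1)}\leq\frac1M\,.
\end{align}

Fix a branch, and let $\sigma$ be the marginal on $RE$ of its unnormalized pure state. It has the same nonzero spectrum as the marginal on $B$. The last display then gives
\begin{align}\label{eq:moments}
\Ex\tr\sigma=w\qquad\text{and}\qquad\Ex\tr\sigma^2\leq w^2\Big(\frac1{|B|}+\frac1{M|E|}\Big)\,.
\end{align}
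Apply Uhlmann's theorem to $\sigma$ and the maximally mixed state on $RE$. It provides a decoder on $B$ for which the branch contributes at least $(\tr\sqrt\sigma)^2/(M|E|)$ to the fidelity. By H\"older's inequality, $(\tr\sqrt\sigma)^2\geq(\tr\sigma)^3/\tr\sigma^2$. Since $(x,y)\mapsto x^3/y$ is jointly convex, \eqref{eq:moments} shows that the expected contribution is at least
\begin{align}
\frac{w}{1+M|E|/|B|}\,.
\end{align}
Summing over the good branches and using~\eqref{eq:ratio} yields~\eqref{eq:inner} on average, and hence for some subspace.
\end{proof}

\begin{corollary}\label{cor:alpha}
Let $\beta\in(\frac12,1)$, let $t\geq1$ be an integer, and let $1-\eps<\alpha_t$. There is a $c>0$ such that $\cE_\beta$ satisfies $M^*(n;\eps)\geq cn^t$ for all large $n$.
\end{corollary}

\begin{proof}
Choose $i$ such that the probability in~\eqref{eq:alpha} exceeds $1-\eps$. Apply Lemma~\ref{lem:inner} with $N=t+2i$ and $\gamma=p/2$. Then $K$ is a constant multiple of $n^t$, and the second probability in~\eqref{eq:inner} tends to one. It remains to take $M=\lfloor c'K\rfloor$ with a sufficiently small constant $c'>0$.
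\end{proof}

For small fidelities we take $\gamma=p$ and $M=\lfloor K\rfloor$ instead. By the Berry--Esseen theorem, the second probability in~\eqref{eq:inner} is at least $\frac14$ for $n\geq n_0$, where $n_0$ can be chosen uniformly for $\beta$ in a compact subset of $[\frac12,1)$. Provided that $K\geq1$, we obtain codes with
\begin{align}\label{eq:inner2}
F\geq\frac18\Pr\big[2\Bin(N,p)-N\geq t\big]\qquad\text{and}\qquad\ln M\geq t\ln\frac{pn}{2N}-\delta N-1\,.
\end{align}

\subsection{Arbitrary Channels of Zero Capacity}

For a general channel no analogue of~\eqref{eq:swap} is available. We follow the strategy of Beigi and Tomamichel~\cite{bt} and turn a code of low fidelity into an input of large coherent information. The erasures make this conversion cost only $O(\log n)$, because averaging over them damps the components outside the image of the Stinespring isometry. A similar use of noise to smooth a test is known from classical converses~\cite{lhv}.

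\begin{proof}[Proof of Result~\ref{res:general}]
Let $V$ be the Stinespring isometry of $\cN$. Put $\Pi=VV^\dagger$, $\kappa=|B||E|$ and $\rho=\sqrt{1-\eta}$. Take a code for $\cN_\eta^{\otimes n}$ with pure input and $F\geq e^{-L}$, and let $\ket\psi$ be the image of its input under $V^{\otimes n}$. For each set $S$ of surviving outputs, the decoder defines a test $Q_S$ on $RB_S$. The average $Q=\Ex_SQ_S$ satisfies~\eqref{eq:test}, and $F=\bra\psi Q\ket\psi$. We study the vector-valued polynomial
\begin{align}
x(z):=\big(\Pi+z(1-\Pi)\big)^{\otimes n}Q\ket\psi\,.
\end{align}
The vector $x(0)$ lies in the image of $V^{\otimes n}$. Its overlap with $\ket\psi$ is $F$, so $\|x(0)\|\geq F$.

We first bound $x$ on a disk of radius larger than one. For $J\subseteq\{1,\dots,n\}$, let $\Pi_J$ act as $1-\Pi$ on the positions in $J$ and as $\Pi$ elsewhere. For a position outside $S$, the operator $1-\Pi$ commutes with $Q_S$ and annihilates $\ket\psi$. Hence $\Pi_JQ_S\ket\psi=0$ unless $J\subseteq S$, an event of probability $\rho^{2|J|}$. The Cauchy--Schwarz inequality gives $\|\Pi_JQ\ket\psi\|^2\leq\rho^{2|J|}\,\Ex_S\|\Pi_JQ_S\ket\psi\|^2$. Summing over $J$, we find
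\begin{align}\label{eq:big}
\|x(z)\|^2\leq\Ex_S\|Q_S\ket\psi\|^2\leq F\qquad\text{for}\quad|z|\leq1/\rho\,.
\end{align}

Next we bound $x$ near $z=1$ in a different norm. Define
\begin{align}
\|v\|_*:=\max\big\{\|\sqrt T\,v\|\ :\ T\geq0\text{ on }RE^n,\ \tr_RT=1_{E^n}\big\}\,.
\end{align}
For a unit vector $v$, the conditional min-entropy is $H_{\min}(R|E^n)_v=-2\ln\|v\|_*$~\cite{krs}, and it is at most the conditional entropy $H(R|E^n)_v$. Let $O_J$ act as $1-\Pi$ on the positions in $J$ and trivially elsewhere, and let $C=RB_JE_J$. We have $\tr_CT=\kappa^{|J|}1$ and $\tr_C(O_JQO_J)\leq\tr_CQ=\kappa^{|J|}1/M$. Lemma~\ref{lem:overlap} yields $\|\sqrt T\,O_J\sqrt Q\|\leq\kappa^{|J|}/\sqrt M$. Since $x(z)=\sum_J(z-1)^{|J|}O_JQ\ket\psi$, it follows that
\begin{align}\label{eq:small}
\|x(z)\|_*\leq\sqrt{F/M}\,\big(1+\kappa|z-1|\big)^n\,.
\end{align}

Now put
\begin{align}
z(w)=\frac{\rho-w}{\rho(1-\rho w)}=1-\frac{\eta w}{\rho(1-\rho w)}\qquad\text{and}\qquad y(w)=x(z(w))=\sum_{k\geq0}y_kw^k\,,
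\end{align}
so that $y(\rho)=x(0)$. On the unit circle $\|y(w)\|\leq\sqrt F$ by~\eqref{eq:big}. On the circle $|w|=1/n$ we have $|z(w)-1|\leq\sqrt2/n$. Cauchy's estimate and~\eqref{eq:small} then give $\|y_k\|_*\leq n^ke^{\sqrt2\kappa}\sqrt{F/M}$. Set
\begin{align}
t=\Big\lceil\frac{L+6}{\eta}\Big\rceil\qquad\text{and}\qquad\tilde x=\sum_{k<t}\big(\rho^k-\rho^{2t-k}\big)\,y_k\,.
\end{align}
Then $\|\tilde x\|_*\leq n^te^{\sqrt2\kappa}\sqrt{F/M}$. The difference $x(0)-\tilde x=\rho^t\sum_k\rho^{|k-t|}y_k$ equals $\rho^t$ times the Poisson integral at $\rho$ of the boundary function $w^{-t}y(w)$. Therefore
\begin{align}
\|x(0)-\tilde x\|\leq\rho^t\sqrt F\leq e^{-\eta t/2}\sqrt F\leq F/20\,.
\end{align}

Let $\varphi$ and $\tilde\varphi$ be the normalizations of $x(0)$ and $\tilde x$. Their trace distance is at most $\frac1{20}$, and $\|\tilde x\|\geq F/2$. Thus
\begin{align}
H(R|E^n)_{\tilde\varphi}\geq\ln M-2t\ln n-2\sqrt2\,\kappa-L-\ln4\,.
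\end{align}
At trace distance at most $\nu$, conditional entropies differ by at most $2\nu\ln|R|+(1+\nu)h_2(\frac\nu{1+\nu})$, where $h_2$ is the binary entropy~\cite{winter}. Here this is at most $\frac1{10}\ln M+1$. On the other hand, $\varphi$ is a Stinespring output of $\cN^{\otimes n}$, and $H(R|E^n)_\varphi$ is its coherent information. This is nonpositive because $\cN$ has zero capacity~\cite{devetak}. Altogether,
\begin{align}
\tfrac9{10}\ln M\leq2t\ln n+2\sqrt2\,\kappa+L+3\,.
\end{align}
Using $2t\leq(2L+13)/\eta$ and $1\leq(\ln n)/\eta$, we arrive at~\eqref{eq:general}.

For the last claim write $\cN(\proj0)=\proj0$, and let the receiver replace every erasure by $\ket0$. The resulting channel has both assumed properties. Its Stinespring isometry $V'$ satisfies $V'\ket0=\ket0\ket0$. The Kraus operator $G=(1\otimes\bra0)V'$ then maps $\ket0$ to $\ket0$, and it maps $\ket1$ to a nonzero vector orthogonal to $\ket0$. On the span of the $n$ strings of weight one, $G^{\otimes n}$ is $\|G\ket1\|$ times an isometry. Inverting that isometry gives a code with $M=n$ and $F\geq\|G\ket1\|^2$.
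\end{proof}

\section{Proofs: Loss Channels}\label{sec:examples}

\subsection{The Thresholds}

Part (a) of the next lemma is the calculation behind Friedgut's bound~\cite{friedgut}. We give a proof in our notation.

\begin{lemma}\label{lem:thresholds}
Let $\beta\in(\frac12,1)$ and let $t\geq1$ be an integer.
\begin{enumerate}
\item[(a)] If $r\leq1/t$, then $\theta_t=p^t$.
\item[(b)] We have $\theta_2<p$.
\item[(c)] With $c_r=2r(1-r)/(1+r)^3$,
\begin{align}\label{eq:estimates}
\theta_t\leq r^t\min\Big\{1,\frac{32}{\pi\sqrt{c_rt}}\Big\}\qquad\text{and}\qquad\alpha_t\geq r^t\Big(1+\frac{12(t+1)r}{1-r^2}\Big)^{-1/2}.
\end{align}
The second bound already holds for a term of~\eqref{eq:alpha} with $t+2i\leq(t+1)/(1-2p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $(p+\beta z)^t$ shows that $\theta_t\geq p^t$. For the other direction put $x=1/r$ and
\begin{align}
P(j)=x\sum_{k=0}^{t-1}\binom{j-1}{k}(-1-x)^k\,.
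\end{align}
This is a polynomial in $j$ of degree $t-1$. A geometric sum gives $P(0)=(1+x)^t-1=p^{-t}-1$. The binomial theorem gives $P(j)=(-1)^{j+1}x^j$ for $1\leq j\leq t$, and
\begin{align}
P(t+2)=(-1)^{t+1}x\big(x^{t+1}-(1+x)^t(x-t)\big)\,.
\end{align}
The sign changes place all roots of $P$ in $(1,t)$. For $j\geq t$, the sign of $P(j)$ is therefore constant and the ratio $P(j+2)/P(j)$ is nonincreasing. At $j=t$ this ratio is at most $x^2$, because $x\geq t$. Hence $|r^jP(j)|\leq1$ when $j-t\geq0$ is even, while $(-r)^jP(j)>0$ when $j-t>0$ is odd. We conclude that $(-r)^jP(j)\geq-1$ for all $j\geq1$.

If $g\in\mathcal G$ vanishes to order $t$ at $-r$, then applying $P(z\frac{\mathrm d}{\mathrm dz})$ at that point yields
\begin{align}
0=\sum_{j\geq0}g_j(-r)^jP(j)\geq g_0(p^{-t}-1)-(1-g_0)\,.
\end{align}
That is, $g_0\leq p^t$.

(b) If $g\in\mathcal G$ and $g(-r)=0$, then $g_0\leq\sum_{j\geq1}r^jg_j\leq r(1-g_0)$. Thus $g_0\leq p$, with equality only for $g(z)=p+\beta z$. This function has a simple zero, and the maximum defining $\theta_2$ is attained.

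(c) Let $g$ be feasible in~\eqref{eq:theta} and put $b(z)=(z+r)/(1+rz)$. The function $g/b^t$ is analytic in the unit disk and continuous on its closure. Since $|b|=1$ on the circle and $b(0)=r$, the maximum principle gives $g(0)\leq r^t$.

To refine this, write $b(e^{i\varphi})=e^{i\chi(\varphi)}$. The mean value property of $(1-z^2)g(z)/b(z)^t$ yields
\begin{align}\label{eq:oscillatory}
r^{-t}g(0)\leq\sup_{j\geq0}\ \frac1\pi\,\bigg|\int_{-\pi}^\pi e^{i((j+1)\varphi-t\chi(\varphi))}\sin\varphi\,\mathrm d\varphi\bigg|\,.
\end{align}
We have $\chi'(\varphi)=(1-r^2)/(1+2r\cos\varphi+r^2)$, and so $|\chi''(\varphi)|\geq c_r|\sin\varphi|$. Van der Corput's lemma~\cite[Ch.~VIII]{stein} states that $|\int e^{i\Psi}|\leq8/\sqrt\lambda$ over any interval on which the real phase satisfies $|\Psi''|\geq\lambda$. On $[0,\pi]$ we write $\sin\varphi=\int_0^1\mathbf 1\{\sin\varphi>u\}\,\mathrm du$ and apply the lemma to each interval $\{\sin\varphi>u\}$. This bounds the integral over $[0,\pi]$ by
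\begin{align}
\int_0^1\frac{8\,\mathrm du}{\sqrt{c_rtu}}=\frac{16}{\sqrt{c_rt}}\,.
\end{align}
The same holds on $[-\pi,0]$, and~\eqref{eq:oscillatory} gives the bound on $\theta_t$.

For $\alpha_t$ choose $i=\lfloor(t+1)p/(1-2p)\rfloor$ and $N=t+2i$. Then $N\leq(t+1)/(1-2p)$. Moreover $i=\lfloor(N+1)p\rfloor$, so $i$ is a mode of $\Bin(N,p)$. An integer random variable of variance $v$ takes its most likely value with probability at least $(1+12v)^{-1/2}$. To see this, add independent noise that is uniform on $[0,1]$, and note that a density bounded by $m$ has variance at least $1/(12m^2)$. In our case $v=Np\beta\leq(t+1)r/(1-r^2)$. The claim now follows from
\begin{align}
\Pr[\Bin(N,p)=t+i]=r^t\Pr[\Bin(N,p)=i]\,.
\end{align}
\end{proof}

\subsection{Fixed Loss}

\begin{proof}[Proof of Result~\ref{res:stairs}]
Corollary~\ref{cor:alpha} and~\eqref{eq:compare} give $M^*(n;\eps)\geq cn^t$ for all three channels and large $n$. Suppose that there were codes with $F_n\geq1-\eps$ and $M_n/n^t\to\infty$ along a subsequence. Then~\eqref{eq:compare} and Corollary~\ref{cor:theta} would give $1-\eps\leq\theta_{t+1}$, contrary to the assumption. Thus $M^*(n;\eps)=\Theta(n^t)$, which is~\eqref{eq:stairs}.

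We always have $\alpha_t\geq p^t$. The condition in (a) is equivalent to $r\leq1/(t+1)$, so (a) and (b) follow from the corresponding parts of Lemma~\ref{lem:thresholds}. For (c), the bounds~\eqref{eq:estimates} and $(32/\pi)^2<104$ give
\begin{align}
\frac{\theta_{t+1}}{\alpha_t}\leq r\sqrt{1+\frac{12\cdot104\,r}{c_r(1-r^2)}}=r\sqrt{1+624\Big(\frac{1+r}{1-r}\Big)^2}\,.
\end{align}
If $\beta\geq0.97$, then $r<\frac1{30}$ and the right-hand side is below $0.9$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:coefficient}]
(a) As in the previous proof, $\theta_t<e^{-L}$ implies $M^*(n;\eps)=O(n^{t-1})$, and $\alpha_t>e^{-L}$ implies $M^*(n;\eps)=\Omega(n^t)$. Since $\alpha_1\geq p>e^{-L}$, we have $\tau\geq1$. By~\eqref{eq:estimates} there are positive constants $c',C'$, depending only on $\beta$, with
\begin{align}
\theta_t\leq C'\,\frac{r^t}{\sqrt t}\qquad\text{and}\qquad\alpha_t\geq c'\,\frac{r^t}{\sqrt t}\,.
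\end{align}
Put $\tau_0=(L-\frac12\ln L)/\delta$, so that $r^{\tau_0}=\sqrt L\,e^{-L}$. Because $L>\ln2$, we have $L/(2\delta)\leq\tau_0\leq2L/\delta$. Let $C>0$. For $t=\lceil\tau_0+C\rceil$ we get $\theta_t\leq C'\sqrt{2\delta}\,r^Ce^{-L}$. For $t=\lfloor\tau_0-C\rfloor$, if this is positive, we get $\alpha_t\geq c'\sqrt{\delta/2}\,r^{-C}e^{-L}$. Choosing $C$ large in terms of $\beta$ proves the claim with $C_\beta=C+1$.

(b) A constant factor in $n$ does not affect the statement, so we can again use~\eqref{eq:compare}. For the outer bound take $s=L/n$ and $\rho=r-4\delta s$ in Corollary~\ref{cor:uniform}. For large $n$ we have $\delta\leq\lambda\leq2\delta$, and the hypotheses hold. We obtain
\begin{align}
\ln M^*(n;\eps)\leq\frac L\delta\ln\frac{2n}L+\frac{12\,\delta L}{r}\,.
\end{align}
For the inner bound take $t=\lfloor(L-\ln L)/\delta\rfloor$ and the value $N=t+2i=O(L)$ from Lemma~\ref{lem:thresholds}(c). For large $n$, the code in~\eqref{eq:inner2} has fidelity at least $c'r^t/(8\sqrt t)\geq e^{-L}$, and its dimension satisfies $\ln M\geq t\ln(n/L)-O(L)$.
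\end{proof}

\subsection{The Transition at Half Loss}

\begin{proof}[Proof of Result~\ref{res:window}]
Put $\mu=\max\{\delta,\sqrt{L/n}\}$ and $\sigma=L/(n\mu^2)\in(0,1]$. Then~\eqref{eq:gamma} reads
\begin{align}
\Gamma(n)=\frac L\mu\Big(1+\ln\frac1\sigma\Big)\,.
\end{align}
The function $\Gamma(n)$ is nondecreasing and $\Gamma(n)/n$ is nonincreasing. In view of~\eqref{eq:compare}, it suffices to prove the outer bound $6\,\Gamma(n)$ for $\cL_\beta$ when $L\leq n/3$, and an inner bound proportional to $\Gamma(n)$ for $\cE_\beta$ when $L_0\leq L\leq n$.

We begin with the outer bound, where $\mu\leq\ln2$ and $r\geq\frac12$. In Corollary~\ref{cor:uniform} choose $\lambda=\delta+\sigma\mu$ and $s=\sigma/20$. Either $\mu=\delta$ or $\sigma=1$, so $\mu\leq\lambda\leq2\mu$ and $\rho\geq\frac14$. The hypotheses hold because
\begin{align}
r-\rho=\rho\,(e^{\sigma\mu}-1)\geq\frac{\sigma\mu}4\geq2\lambda s\,.
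\end{align}
Furthermore, $\Delta\leq\sigma\mu+8\lambda s\leq2\sigma\mu$ and $n\sigma\mu=L/\mu$. Therefore
\begin{align}
\ln M^*(n;\eps)\leq\frac L\mu\Big(\ln\frac{40}\sigma+2\Big)\leq6\,\Gamma(n)\,.
\end{align}

For the inner bound we have $\mu\leq1$. Put $c_0=e^{-11}/6$, and use~\eqref{eq:inner2} with $N=\lfloor c_0L/\mu^2\rfloor$ and $t=\mu N/10$. Then $N\leq c_0\sigma n$. If $L_0$ is large enough, also $N\mu^2\geq\max\{200,c_0L/2\}$ and $n\geq n_0$. Since $p\geq\frac13$ and $\delta\leq\mu$,
\begin{align}
t\ln\frac{pn}{2N}-\delta N\geq\frac{\mu N}{10}\Big(11+\ln\frac1\sigma\Big)-\mu N=\frac{\mu N}{10}\Big(1+\ln\frac1\sigma\Big)\geq\frac{c_0}{20}\,\Gamma(n)\,.
\end{align}
As $\Gamma(n)\geq L\geq L_0$, we get $\ln M\geq c_0\Gamma(n)/40$ for large $L_0$.

It remains to bound the probability $P$ of the event $\Bin(N,p)\geq N(\frac12+\frac\mu{20})$. Replace $p$ by $p'=\frac12+\frac\mu{10}$. By Chebyshev's inequality, the event then fails with probability at most $100/(N\mu^2)\leq\frac12$. Since $p=1/(1+e^\delta)\geq\frac12-\frac\mu4$ and $p\beta\geq\frac29$, the binary relative entropy obeys
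\begin{align}
D(p'\|p)\leq\frac{(p'-p)^2}{p\beta}\leq\mu^2\,.
\end{align}
Data processing now gives $\frac12\ln(1/P)\leq N\mu^2+\ln2$. Hence the fidelity is at least $P/8\geq e^{-2c_0L}/32$, which exceeds $e^{-L}$ for large $L_0$.
\end{proof}

\section{Conclusion}

For the three standard loss channels with $\frac12<\beta<1$, the boundary of the achievable region at any fixed error above $\beta$ is of order $(\log n)/n$. On the intervals of Result~\ref{res:stairs} its coefficient is an integer and the remainder is $O(1/n)$. This is the precision that~\cite{tbr} reached at positive capacity. The point $\beta=\frac12$ behaves differently, and for small fidelities Result~\ref{res:window} connects the two regimes.

The main open problem is the position of the later steps. We conjecture that~\eqref{eq:stairs} holds whenever $\alpha_{t+1}<1-\eps<\alpha_t$, which would be a quantum version of the complete intersection theorem. Corollary~\ref{cor:theta} cannot prove this. For $\beta=0.6$, the function proportional to $3+4z/r+(z/r)^4$ shows that $\theta_2>0.213$, whereas $\alpha_2=0.1792$. A proof would need further constraints on decoders, and a counterexample would be a quantum code that outperforms every intersecting family. It would also be interesting to find the exact constants in Result~\ref{res:window}, and to decide which channels in Result~\ref{res:general} allow unbounded code dimension.

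\end{document}
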